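# The Rank Of A Path-Specific Effect Determines The Cost Of Personalizing It

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-specific policy assigns treatment by a personalized rule along some causal pathways, and holds it at a reference level along the others. Methods for multi-stage problems choose the rule to maximize one counterfactual mean. An effect, however, is a contrast of such means, and for many standard effects the rule appears on both sides of the contrast.

In this paper we ask what it takes to maximize the effect itself. We answer this for every linear contrast in $k$-stage Markov models. The answer depends on one integer $\rho$, the affine dimension of the set of counterfactual worlds in which the rule acts. We call it the rank of the effect.

If $\rho=0$, backward induction finds an optimal Markov policy in polynomial time. For every other effect the problem is PSPACE-complete, even with binary variables and no hidden confounding. An optimal policy needs only $\rho$ running log-likelihood ratios in addition to the current state. To come within $\varepsilon$ of the optimum, $\Theta((k/\varepsilon)^{\rho/2})$ memory states are necessary and sufficient in the worst case, and a policy of this size can be computed in polynomial time.

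## Introduction

Mediation analysis divides the effect of a treatment into parts carried by different pathways (Robins and Greenland 1992; Pearl 2001). Shpitser and Sarkar (2017) proposed tailoring a sequence of treatments to one such part, for instance the chemical effect of a drug as opposed to its effect through adherence. They defined responses to path-specific policies, showed how to identify them, and optimized them by backward induction. Shpitser and Sherman (2018) and Nabi, Kanki, and Shpitser (2018) developed the identification and estimation theory further.

The objective in this work is a mean such as $\mathbb E[Y(f,M(a'))]$. Here the policy $f$ governs the chemical pathway, and adherence $M$ responds to a reference treatment $a'$. The direct effect defined by Shpitser and Sarkar is $\mathbb E[Y(a)]-\mathbb E[Y(a',M(a))]$. Its personalized version is
$$\mathbb E[Y(f,M(f))]-\mathbb E[Y(a',M(f))],$$
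and both terms depend on $f$.

With one decision this causes no difficulty. The policy reads only baseline variables, which have the same law in both terms, so one can work with conditional effects (Rudolph and Díaz 2021; Dolmatov et al. 2026). With several decisions, the history read by the policy has a different law in each term. Effects of a given sequential policy have been decomposed into pathways (Ge et al. 2023; Gilbert et al. 2024). To our knowledge, maximizing such contrasts over sequential policies has not been studied.

### Why Does The Contrast Matter?

Suppose that each of the first $k-1$ doses of a drug tends to raise a biomarker, and that the biomarker affects nothing. The last dose destroys adherence, and adherence alone determines a binary outcome. Every fixed dosing schedule then has direct effect zero.

Now consider the policy that gives the early doses, and gives the last dose only if most biomarker readings were low. Real patients rarely receive the last dose. In the world where the chemical pathway is switched off, almost all patients do. The direct effect of this policy tends to $1$ as $k$ grows, although its total effect is negative. The calculation is in the Appendix.

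That a policy can open new pathways by reading intermediate variables is known (Gilbert et al. 2024). An optimizer exploits this in a particular way: it tests which world it is in, and seeks bad outcomes in worlds that enter the contrast with a minus sign. We determine what this test must compute and how much it must remember.

## Preliminaries

### Longitudinal Models With Several Pathways

Fix $d\ge2$, and write $[d]=\{1,\dots,d\}$. A *$k$-stage model* has variables $Z_0,A_1,Z_1,\dots,A_k,Z_k$, in this order, all with finite state spaces.

- The baseline $Z_0$ has law $p_0$.
- Each treatment $A_t$ has a reference value $0$.
- Each state is a vector $Z_t=(Z_t^1,\dots,Z_t^d)$. Given $Z_{t-1}=x$, $A_t=a$ and the earlier coordinates $z^{<j}$, coordinate $j$ has law $p_t^j(z^j\mid z^{<j},x,a)$.
- The outcome is $Y=y(Z_k)\in[0,1]$.

All these probabilities are strictly positive. For computational statements, they and $y$ are given as tables of rational numbers.

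*Pathway $j$* is the set of edges $A_t\to Z_t^j$, for $t=1,\dots,k$. For $d=2$, let $Z_t^1=M_t$ be adherence and $Z_t^2=W_t$ a clinical measurement. This is the Markov case of the longitudinal HIV model of Shpitser and Sarkar.

### Responses To Path-Specific Policies

A *policy* $f$ chooses $a_t=f_t(z_0,\dots,z_{t-1})$. A *world* is a set $S\subseteq[d]$. In world $S$, pathways in $S$ receive the treatment chosen by $f$, and the others receive $0$. The transition law is
$$p_t^S(z\mid x,a)=\prod_{j\in S}p_t^j(z^j\mid z^{<j},x,a)\prod_{j\notin S}p_t^j(z^j\mid z^{<j},x,0),$$
and the mean response is
$$V_S(f)=\sum_{z_0,\dots,z_k}y(z_k)\,p_0(z_0)\prod_{t=1}^kp_t^S\big(z_t\mid z_{t-1},f_t(z_0,\dots,z_{t-1})\big).\tag{1}$$
Under a structural equation model with independent errors, (1) is a special case of the identifying formula in Theorem 2 of Shpitser and Sarkar (2017). The real world is $S=[d]$. The value $V_\emptyset$ does not depend on $f$.

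### Policies With Finite Memory

A policy has *$m$ memory states* if it can be written as
$$q_0=u_0(z_0),\qquad a_t=f_t(q_{t-1},z_{t-1}),\qquad q_t=u_t(q_{t-1},z_{t-1},z_t),$$
with every $q_t\in[m]$. The stage number and the current state are thus available for free. Policies with $m=1$ are called *Markov*.

A randomized policy is a mixture of deterministic policies with the same memory, and each $V_S$ is linear in the mixture. Randomization therefore does not help in any problem below.

## The Rank Of An Effect

An *effect* is a linear combination
$$J_c(f)=\sum_{S\subseteq[d]}c_SV_S(f)$$
with fixed rational coefficients. We do not require that they sum to zero. Let $\mathcal S=\{S\ne\emptyset:c_S\neq0\}$, which we assume is nonempty. Write $1_S\in\mathbb R^d$ for the indicator vector of $S$, and put
$$\mathcal L=\operatorname{span}\{1_S-1_{S'}:S,S'\in\mathcal S\}.$$
The *rank* of the effect is $\rho=\dim\mathcal L$. It is zero exactly when $\mathcal S$ has one element.

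| Effect | Contrast | Rank |
|---|---|---|
| Total | $V_{\{1,2\}}-V_\emptyset$ | 0 |
| Pure direct (optimized by Shpitser and Sarkar) | $V_{\{2\}}-V_\emptyset$ | 0 |
| Total direct (displayed in the Introduction) | $V_{\{1,2\}}-V_{\{1\}}$ | 1 |
| Total indirect | $V_{\{1,2\}}-V_{\{2\}}$ | 1 |
| Mediated interaction (VanderWeele 2013) | $V_{\{1,2\}}-V_{\{1\}}-V_{\{2\}}+V_\emptyset$ | 2 |
| Shapley share of one of $d$ pathways | all $c_S\neq0$ | $d$ |

Positive rank cannot be avoided by choosing the decomposition well. Say that an effect *belongs to pathway $j$* if it is a linear combination of the differences $V_{S\cup\{j\}}-V_S$.

**Lemma 1.** *Suppose the coefficients of $d$ effects, one belonging to each pathway, add up to those of $V_{[d]}-V_\emptyset$. Then at most one of these effects has rank zero.*

From now on $c$ is fixed, and constants may depend on $c$ but on nothing else. All proofs are in the Appendix.

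## Finding Optimal Policies

Since one policy acts in several worlds, we give each history one weight per world. For $w\in\mathbb R_{>0}^{\mathcal S}$, define
$$U_k(z,w)=y(z)\sum_{S\in\mathcal S}c_Sw_S,\qquad U_{t-1}(x,w)=\max_a\sum_zU_t\Big(z,\big(w_S\,p_t^S(z\mid x,a)\big)_{S\in\mathcal S}\Big).\tag{2}$$
This is the recursion of Smallwood and Sondik (1973), with the world as a hidden state and with signed rewards.

What is particular to path-specific policies is that the worlds are assembled from the same $d$ pairs of kernels. All the weights are therefore determined, up to a common factor, by the vector $\lambda_t\in\mathbb R^d$ with coordinates
$$\lambda_t^j=\sum_{s=1}^t\log\frac{p_s^j(z_s^j\mid z_s^{<j},z_{s-1},a_s)}{p_s^j(z_s^j\mid z_s^{<j},z_{s-1},0)}.$$

**Theorem 1.** *We have $\max_fJ_c(f)=c_\emptyset V_\emptyset+\sum_zp_0(z)U_0(z,\mathbf 1)$. Some optimal policy chooses $a_{t+1}$ as a function of $z_t$ and the orthogonal projection of $\lambda_t$ onto $\mathcal L$. If $\rho=0$, an optimal Markov policy can be computed in polynomial time.*

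For the total direct effect, the one extra statistic is the accumulated evidence that the chemical pathway is switched on. In the opening example this amounts to counting high biomarker readings.

## On Hardness

A single extra statistic already changes the complexity of the problem.

**Theorem 2.** *Let $\rho\ge1$. Given a model and a rational number $v$, deciding whether $\max_fJ_c(f)\ge v$ is PSPACE-complete. This holds even if all $A_t$ and $Z_t^j$ are binary, and treatment changes no probability in any $p_t^j$ by more than a factor of $3$.*

By Lemma 1, every additive decomposition of the total effect into $d$ pathways has at least $d-1$ components that are PSPACE-complete to personalize.

The closest earlier results concern one controller that must serve several Markov decision processes. Raskin and Sankur (2014) proved NP-hardness of a threshold problem with two environments. PSPACE-hardness is known when the number of environments is part of the input (Steimle, Kaufman, and Denton 2021), or when states are only partially observed (see Brice et al. 2026). Taking $c_{\{1\}}=c_{\{1,2\}}=1/2$ in Theorem 2 gives PSPACE-hardness for the average of two fully observed environments, with four states per stage. Our reduction combines a product-partition argument like that of Raskin and Sankur with alternation as in the cost problems of Haase and Kiefer (2015).

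## Finding Nearly Optimal Policies

The hard instances have exponentially small gaps, which leaves room for approximation. Let $m_c(k,\varepsilon)$ be the least $m$ such that every $k$-stage model has a policy $f$ with $m$ memory states and $J_c(f)\ge\max J_c-\varepsilon$.

We run (2) backward and keep only a few continuation plans at each state, as in point-based value iteration (Pineau, Gordon, and Thrun 2003). Write $\langle\gamma,w\rangle_c=\sum_{S\in\mathcal S}c_S\gamma_Sw_S$, and let
$$\mathcal W=\big\{(r\,e^{1_S\cdot\lambda})_{S\in\mathcal S}:r>0,\ \lambda\in\mathbb R^d\big\}.$$

**Lemma 2.** *Let $\Gamma\subset[0,1]^{\mathcal S}$ be finite and nonempty, and let $0<\delta\le1$. There is $\Gamma'\subseteq\Gamma$ of size $O(\delta^{-\rho/2})$ such that*
$$\max_{\gamma\in\Gamma'}\langle\gamma,w\rangle_c\ \ge\ \max_{\gamma\in\Gamma}\langle\gamma,w\rangle_c-\delta\|w\|_1\qquad\text{for all }w\in\mathcal W.$$
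*It can be found with $\operatorname{poly}(1/\delta)$ arithmetic operations and maximizations of $\langle\cdot,w\rangle_c$ over $\Gamma$ at rational $w\geq0$.*

**Theorem 3.** *For $k\ge1$ and $0<\varepsilon\le1$, we have $m_c(k,\varepsilon)\le C(k/\varepsilon)^{\rho/2}$. A policy attaining this bound can be computed in time polynomial in the size of the model and $1/\varepsilon$.*

Lemma 2 adapts the approximation of convex bodies due to Dudley (1974) and Bronshtein and Ivanov (1975) to the curved set $\mathcal W$. Related compressions of likelihood ratios appear in Kartowsky and Tal (2019) and Feng, Liu, and Liu (2024). Applying convex approximation to all weight vectors would give the exponent $(|\mathcal S|-1)/2$. For a Shapley share that exponent is $2^{d-1}-1$, whereas Theorem 3 gives $d/2$.

### A Matching Lower Bound

Compressing a smooth $\rho$-dimensional statistic to $m$ values loses about $m^{-2/\rho}$ in squared error. If this loss were paid at all $k$ stages, Theorem 3 would be tight. The difficulty is that earlier compressions might concentrate the statistic on a small set, making later ones cheap. The next lemma rules this out.

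**Lemma 3.** *For each $\rho\ge1$ there are $\eta_0,b>0$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent $N(0,I_\rho/n)$ vectors. Let $Q_0$ be constant, and let $Q_t=u_t(Q_{t-1},\xi_t)\in[m]$ for measurable $u_t$. If $0<\eta\le\eta_0$ and $\mathbb E|\sum_t\xi_t-h(Q_n)|\le\eta$ for some function $h$, then $m\ge b(\sqrt n/\eta)^\rho$.*

Earlier memory lower bounds treat the coin problem (Braverman, Garg, and Woodruff 2020; Braverman, Garg, and Zamir 2021) and Gaussian tests with few states (Wu, Wang, and Deng 2026). Here we need the number of states up to a constant factor, jointly in length and accuracy, in each fixed dimension. We obtain it from a weak-type estimate for the heat equation.

**Theorem 4.** *Let $\rho\ge1$. There are $C',\varepsilon_0>0$ such that $m_c(k,\varepsilon)\ge C'(k/\varepsilon)^{\rho/2}$ for all $k\ge4$ and $0<\varepsilon\le\varepsilon_0$. Binary treatments suffice.*

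Thus, for every effect, uniformly over $k\ge4$ and small $\varepsilon$,
$$m_c(k,\varepsilon)=\Theta\big((k/\varepsilon)^{\rho/2}\big).$$

## Conclusion

We classified linear path-specific effects by the cost of personalizing them. Effects of rank zero reduce to ordinary backward induction. All others are PSPACE-complete to maximize exactly, but can be approximated in polynomial time, and the optimal memory exponent is half the rank. The opening example also shows that a large optimized effect of positive rank need not reflect any benefit to patients. This supports the choice of a single counterfactual mean as the objective in earlier work.

We assumed that the kernels are known and Markov. The models in Theorem 4 have state spaces that grow with $k$ and $1/\varepsilon$. We have not determined the memory needed when these spaces are bounded.

## References

Braverman, M.; Garg, S.; and Woodruff, D. 2020. The coin problem with applications to data streams. *FOCS*.

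Braverman, M.; Garg, S.; and Zamir, O. 2021. Tight space complexity of the coin problem. *FOCS*.

Brice, L.; Cano, F.; Chatterjee, K.; Henzinger, T.; and Muroya, S. 2026. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537.

Bronshtein, E., and Ivanov, L. 1975. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.

Burkholder, D. 1966. Martingale transforms. *Ann. Math. Statist.* 37.

Dolmatov, M.; Moodie, E.; Stephens, D.; and Bandyopadhyay, D. 2026. Semi- and non-parametric approaches to individualized treatment regimes in the presence of causal mediation. arXiv:2606.21708.

Dudley, R. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Fabes, E., and Rivière, N. 1966. Singular integrals with mixed homogeneity. *Studia Math.* 27.

Feng, W.; Liu, L.; and Liu, T. 2024. On deterministically approximating total variation distance. *SODA*.

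Ge, L.; Wang, J.; Shi, C.; Wu, Z.; and Song, R. 2023. A reinforcement learning framework for dynamic mediation analysis. *ICML*.

Gilbert, B., et al. 2024. Identification and estimation of mediational effects of longitudinal modified treatment policies. arXiv:2403.09928.

Haase, C., and Kiefer, S. 2015. The odds of staying on budget. *ICALP*.

Kartowsky, A., and Tal, I. 2019. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory* 65.

Nabi, R.; Kanki, P.; and Shpitser, I. 2018. Estimation of personalized effects associated with causal pathways. *UAI*.

Pearl, J. 2001. Direct and indirect effects. *UAI*.

Pineau, J.; Gordon, G.; and Thrun, S. 2003. Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*.

Raskin, J.-F., and Sankur, O. 2014. Multiple-environment Markov decision processes. arXiv:1405.4733.

Robins, J., and Greenland, S. 1992. Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.

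Rudolph, K., and Díaz, I. 2021. When the ends don't justify the means: Learning a treatment strategy to prevent harmful indirect effects. arXiv:2101.08590.

Shpitser, I., and Sarkar, S. 2017. Personalizing path-specific effects. arXiv:1709.03862.

Shpitser, I., and Sherman, E. 2018. Identification of personalized effects associated with causal pathways. *UAI*.

Smallwood, R., and Sondik, E. 1973. The optimal control of partially observable Markov processes over a finite horizon. *Oper. Res.* 21.

Steimle, L.; Kaufman, D.; and Denton, B. 2021. Multi-model Markov decision processes. *IISE Trans.* 53.

Stein, E. 1993. *Harmonic Analysis*. Princeton University Press.

Stockmeyer, L., and Meyer, A. 1973. Word problems requiring exponential time. *STOC*.

VanderWeele, T. 2013. A three-way decomposition of a total effect into direct, indirect, and interactive effects. *Epidemiology* 24.

Wu, Z.; Wang, Z.; and Deng, M. 2026. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

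## Appendix

When we specify the law of a coordinate, $a$ denotes the treatment received along the edge into that coordinate.

### Derivation For The Opening Example

For $t<k$, let $M_t$ be a fair coin and let $W_t\sim\mathrm{Bern}(1/4+a/2)$. Let $M_k=1-a$ and $Y=W_k=M_k$. An arbitrarily small perturbation makes this model strictly positive.

Under a fixed schedule, $V_{\{1,2\}}=V_{\{1\}}=1-a_k$. Under the stated policy, in both worlds, $Y=1$ exactly when at least half of $W_1,\dots,W_{k-1}$ equal $1$. These readings are independent, with mean $3/4$ in world $\{1,2\}$ and $1/4$ in world $\{1\}$. Hoeffding's inequality gives
$$V_{\{1,2\}}-V_{\{1\}}\ge1-2e^{-(k-1)/8},$$
while $V_{\{1,2\}}<1=V_\emptyset$.

### A Final Stage That Pays Each World Separately

Theorems 2 and 4 use the same last stage. It has a binary treatment and generates independent bits $B^j\sim\mathrm{Bern}(1/4+a/2)$, one in each coordinate. The variable $\phi_j=2B^j-1/2$ has mean $a$. For $S\in\mathcal S$, put
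$$\chi_S=\prod_{j\in S}\phi_j\prod_{j\notin S}(1-\phi_j).$$
Since $S\neq\emptyset$, the conditional mean of $\chi_S$ is $1$ if $A_k=1$ and the world is $S$, and is $0$ otherwise.

Given $\beta_S\in[-1,1]$, define
$$Y=\frac12+\kappa\sum_{S\in\mathcal S}\frac{\beta_S\chi_S}{c_S},\qquad \frac1\kappa=2\Big(\frac32\Big)^d\sum_{S\in\mathcal S}\frac1{|c_S|}.$$
As $|\chi_S|\le(3/2)^d$, we have $Y\in[0,1]$. Writing $\mathbb E_S$ for expectation in world $S$,
$$J_c(f)=\frac12\sum_{S\subseteq[d]}c_S+\kappa\sum_{S\in\mathcal S}\mathbb E_S[\beta_SA_k].\tag{3}$$

We use two variants. First, the $\beta_S$ may depend on a label that is stored in $Z_{k-1}$ and copied to $Z_k$. Second, the stage may be *disabled* at some values of $Z_{k-1}$, meaning that the bits are drawn as if $A_k=0$. Those values then contribute nothing to the last sum in (3).

### Proofs

**Lemma 1** (at most one component has rank zero).

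*Proof:* An effect belonging to pathway $j$ satisfies $c_{S\cup\{j\}}=-c_S$ whenever $j\notin S$. If its rank is zero, it is therefore a multiple of $V_{\{j\}}-V_\emptyset$.

Suppose the effects of two pathways $i\ne j$ both have rank zero. For each of the $d$ effects, sum its coefficients over all $S\supseteq\{i,j\}$. The sum is zero for pathways $i$ and $j$. For any other pathway $l$, the terms cancel in pairs $S,S\cup\{l\}$. But the sum for $V_{[d]}-V_\emptyset$ is $1$, a contradiction. $\square$

**Theorem 1** (the exact recursion).

*Proof:* A *plan* at $(t,z)$ is a rule for choosing the remaining treatments from later observations, starting at $Z_t=z$. Its *vector* $\gamma\in[0,1]^{\mathcal S}$ lists its mean outcome in each world. The only vector at $(k,z)$ is $y(z)\mathbf 1$. A plan at $(t-1,x)$ consists of a treatment $a$ and a freely chosen plan at each $(t,z)$. If these have vectors $\gamma^z$, its own vector is
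$$\gamma_S=\sum_zp_t^S(z\mid x,a)\,\gamma_S^z.\tag{4}$$
By induction, $U_t(z,w)$ is the maximum of $\langle\gamma,w\rangle_c$ over plans at $(t,z)$. This gives the optimal value. It also shows that it is optimal to start from $w=\mathbf 1$, update $w$ as in (2), and always choose a maximizing treatment.

Along any history,
$$w_S=\prod_{s\le t}p_s^S(z_s\mid z_{s-1},a_s)=e^{1_S\cdot\lambda_t}\prod_{s\le t}p_s^\emptyset(z_s\mid z_{s-1},0).$$
Projecting $\lambda_t$ onto $\mathcal L$ changes $1_S\cdot\lambda_t$ by the same amount for all $S\in\mathcal S$. The projection thus determines $w$ up to a positive factor. Since $U_t$ is positively homogeneous in $w$, this factor does not affect the maximizing treatments.

If $\rho=0$, then $w$ is a scalar, and it suffices to tabulate $U_t(z,1)$. Let $\Delta$ be the product of all denominators in the input and in $c$. Every number in the recursion is an integer multiple of $\Delta^{-O(k)}$, and so has polynomial length. $\square$

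**Theorem 2** (PSPACE-completeness for $\rho\geq1$).

*Proof:* Depth-first evaluation of (2) has depth $k$ and uses numbers of polynomial length, so the problem is in PSPACE. For hardness, we reduce from the truth of a quantified Boolean formula in 3-CNF, which is PSPACE-complete (Stockmeyer and Meyer 1973).

*A product game.* Let $N$ be the number of clauses plus the number of existential variables. Give each of these objects its own prime $\pi>4N$ of polynomial magnitude, and the number $\pi/(\pi-1)$. Denote these numbers by $r_C$ for clauses and $r_x$ for variables. They are multiplicatively independent, because the largest prime in a nontrivial relation could not cancel. Any product of distinct ones lies in $[1,e^{1/4}]$.

The *weight* of a literal is the product of $r_C$ over the clauses containing it, multiplied by $r_x$ if its variable $x$ is existential. A player receives a sequence of offers and accepts or declines each. The variables are processed in quantifier order:

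- For existential $x$, the weight of $x$ is offered, and then the weight of $\neg x$.
- For universal $x$, a fair coin sets its value, and the weight of the true literal is offered.

Finally, each $r_C$ is offered twice. Let $R$ be the product of the accepted offers, and let $R_*=\prod_Cr_C^3\prod_xr_x$.

The player can ensure $R=R_*$ for all coin outcomes if and only if the formula is true. If it is true, the player follows a winning assignment strategy, accepts the true literals, and uses the last offers to raise each clause exponent to $3$. Conversely, $R=R_*$ forces the player to accept exactly one literal of each existential variable, and at least one literal of each clause. These choices depend only on earlier coins, so they form a winning assignment strategy.

*The model.* Choose distinct $S_0,S_1\in\mathcal S$. Their indicator vectors are distinct nonzero binary vectors, so they are linearly independent. Hence there are $i<j$ for which the system
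$$\mu1_{S_0}(i)+\nu1_{S_0}(j)=1,\qquad\mu1_{S_1}(i)+\nu1_{S_1}(j)=-1$$
has determinant $\pm1$. Its solution consists of integers with $|\mu|,|\nu|\le2$.

Call a state *active* if its $j$th coordinate is $1$, and start in a fixed active state. Each step of the game is one stage, in which unmentioned coordinates are $0$.

- At a coin stage, $Z_t^i$ is a fair coin and $Z_t^j=Z_{t-1}^j$.
- At an offer stage, an inactive state moves to $0$. From an active state with offer $r$, draw $Z_t^i\sim\mathrm{Bern}(r^{\mu a}/4)$. If $Z_t^i=1$, draw $Z_t^j\sim\mathrm{Bern}(r^{\nu a}/4)$, and otherwise set $Z_t^j=0$.

An offer that depends on a coin reads it from $Z_{t-1}^i$. Treating means accepting the offer. At an offer stage, the probability of remaining active is $r^{A_t}/16$ in world $S_0$ and $r^{-A_t}/16$ in world $S_1$.

An active history is determined by its coins. Policies restricted to active histories are therefore exactly the strategies of the game. If there are $L$ offers, the probabilities of being active at the end are $16^{-L}\mathbb E[R]$ in $S_0$ and $16^{-L}\mathbb E[1/R]$ in $S_1$, where the expectation is over the coins.

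Append the final stage, disabled at active states, with $\beta_{S_0}=R_*^{-2}$, $\beta_{S_1}=1$, and all other $\beta_S=0$. By (3), it is optimal to take $A_k=1$. Then
$$J_c(f)=v_*-\frac{\kappa}{16^LR_*}\,\mathbb E\Big[\frac R{R_*}+\frac{R_*}R-2\Big],$$
where $v_*=\frac12\sum_Sc_S+\kappa(1+R_*^{-2}-2\cdot16^{-L}/R_*)$.

The expression in brackets is nonnegative, and vanishes only if $R=R_*$. The optimum is thus $v_*$ when the formula is true. When it is false, every strategy has $R\neq R_*$ for some coin outcome. Since $R/R_*$ is a rational number of polynomial length, the optimum is then at most $v_*-\zeta$, for an efficiently computable $\zeta=2^{-\mathrm{poly}}$.

To make the model positive, mix $p_0$ and each kernel with the uniform law, using weight $\delta$. Each $V_S(f)$ changes by at most $(dk+1)\delta$. Choose $\delta=2^{-\mathrm{poly}}$ so that $J_c$ changes by at most $\zeta/4$, and use the threshold $v_*-\zeta/2$. Since $r^{\mu},r^{\nu}\in[1/2,2]$, treatment changes each kernel entry by a factor of at most $3$, and mixing preserves this. $\square$

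**Lemma 2** (keeping few plans).

*Proof:* If $\rho=0$, one maximizer suffices. Assume $\rho\ge1$.

*Polynomial charts.* In the definition of $\mathcal W$ we may take $\lambda\in\mathcal L$. This space is covered by the rational polyhedral cones
$$\{\lambda\in\mathcal L:(1_{S_0}-1_S)\cdot\lambda\ge0\text{ for all }S\in\mathcal S\},\qquad S_0\in\mathcal S.$$
Each cone is generated by finitely many integer vectors. By Carathéodory's theorem, each of its points is $\sum_{i=1}^\rho s_iv_i$, with $s_i\ge0$ and generators $v_i$. Putting $x_i=e^{-s_i}$ gives
$$w_S/w_{S_0}=\prod_{i=1}^\rho x_i^{(1_{S_0}-1_S)\cdot v_i},$$
with nonnegative integer exponents. So there are finitely many polynomial maps $\psi:[0,1]^\rho\to[0,1]^{\mathcal S}$, depending only on $c$, such that each $w\in\mathcal W$ equals $\|w\|_\infty\psi(x)$ for some $\psi$ and $x$. It suffices to achieve error $\delta$ on each chart $\psi$, and take the union of the selected sets.

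*Selection on one chart.* Let $F_\gamma(x)=\langle\gamma,\psi(x)\rangle_c$. Choose an integer $K\ge1$ that bounds the norms of the gradient and Hessian of $F_\gamma$ on the cube, for all $\gamma\in[0,1]^{\mathcal S}$. Take a rational grid of $\operatorname{poly}(1/\delta)$ points that comes within $\delta/(4K)$ of every point of the cube.

For each grid point $x$, let $\gamma_x\in\Gamma$ maximize $F_\gamma(x)$, and set
$$G_x(u)=F_{\gamma_x}(u)+K|u|^2,\qquad \omega_x=\nabla G_x(x).$$
The Hessian of $G_x$ is at least $KI$. Hence, for grid points $x,x'$,
$$G_x(x')\ge G_x(x)+\omega_x\cdot(x'-x)+\tfrac K2|x-x'|^2.$$
Adding the same inequality with $x$ and $x'$ exchanged gives
$$[G_x(x)-G_{x'}(x)]+[G_{x'}(x')-G_x(x')]\le(\omega_x-\omega_{x'})\cdot(x-x')-K|x-x'|^2\le\frac{|\omega_x-\omega_{x'}|^2}{4K}.$$
Both brackets are nonnegative by the choice of maximizers. The first is the loss from using $\gamma_{x'}$ at $x$.

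The vectors $\omega_x$ lie in a fixed ball of $\mathbb R^\rho$. Cover it by $O(\delta^{-\rho/2})$ cubes of diameter at most $\sqrt\delta$. For each cube containing some $\omega_{x'}$, keep one corresponding $\gamma_{x'}$. The loss at a grid point is at most $\delta/4$. All $F_\gamma$ are $K$-Lipschitz, so the loss anywhere is at most $\delta/4+2K\cdot\delta/(4K)\le\delta$. $\square$

**Theorem 3** (the upper bound on memory).

*Proof:* Let $\delta=\varepsilon/(k|\mathcal S|)$ and $\Gamma_k(z)=\{y(z)\mathbf 1\}$. Working backward, obtain $\Gamma_{t-1}(x)$ by applying Lemma 2 to the set of all vectors (4) with $\gamma^z\in\Gamma_t(z)$. We claim that
$$\max_{\gamma\in\Gamma_t(z)}\langle\gamma,w\rangle_c\ge U_t(z,w)-(k-t)\delta\|w\|_1\qquad\text{for }w\in\mathcal W.$$
This is clear for $t=k$. For fixed $x$ and $a$, the updated weights in (2) lie in $\mathcal W$, and their $\ell^1$ norms sum over $z$ to $\|w\|_1$. So the errors inherited from stage $t$ total at most $(k-t)\delta\|w\|_1$, and Lemma 2 adds at most $\delta\|w\|_1$. This proves the claim. At $t=0$ and $w=\mathbf 1$, the error is at most $\varepsilon$.

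The policy starts with the plan in $\Gamma_0(z_0)$ that is best for $w=\mathbf 1$. Its memory is the index of its current plan in $\Gamma_t(z_t)$. Each plan specifies a treatment, and a successor plan for each next state. Thus $O(\delta^{-\rho/2})$ memory states suffice.

To maximize over the vectors (4), fix $a$ and choose each $\gamma^z$ separately. This takes polynomial time. The vectors have polynomial length, as in the proof of Theorem 1. $\square$

**Lemma 3** (memory needed to add Gaussian vectors).

Write $g_\tau$ for the $N(0,\tau I_\rho)$ density. We use two published inequalities.

**(B)** (Burkholder 1966.) There is a universal $C$ such that real martingale differences $d_1,\dots,d_n$ satisfy, for all $\alpha>0$,
$$P\Big(\sum_td_t^2>\alpha^2\Big)\le \frac C\alpha\,\mathbb E\Big|\sum_td_t\Big|.$$

**(H)** (The parabolic Calderón–Zygmund inequality; Fabes and Rivière 1966; see Stein 1993, Chapter I, §5.) Let $F$ be smooth and compactly supported on $\mathbb R\times\mathbb R^\rho$, and let $\alpha>0$. The function
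$$(\tau,x)\mapsto\partial_{x_i}\partial_{x_j}\int_{\tau'<\tau}g_{\tau-\tau'}(x-x')F(\tau',x')\,d\tau'dx'$$
exceeds $\alpha$ in absolute value on a set of Lebesgue measure at most $C_\rho\|F\|_1/\alpha$.

*Proof:* In this proof constants depend only on $\rho$. Put $T=\sum_t\xi_t$, and
$$s_t=\mathbb E[\xi_1+\dots+\xi_t\mid Q_t],\qquad X_t=s_{t-1}+\xi_t,\qquad e_t=X_t-s_t,$$
with $s_0=0$. The $\sigma$-fields $\mathcal F_t=\sigma(Q_t,\xi_{t+1},\dots,\xi_n)$ decrease with $t$. By independence, $\mathbb E[T\mid\mathcal F_t]=s_t+\sum_{u>t}\xi_u$, so
$$e_t=\mathbb E[T\mid\mathcal F_{t-1}]-\mathbb E[T\mid\mathcal F_t].$$
Thus $\mathbb E[e_t\mid Q_t]=0$, and $e_n,\dots,e_1$ are martingale differences with sum $D=T-s_n$.

Jensen's inequality gives $\mathbb E|D|\le2\eta$ and $\mathbb E|D|^4\le16\,\mathbb E|T|^4$. By orthogonality and Hölder's inequality,
$$\sum_t\mathbb E|e_t|^2=\mathbb E|D|^2\le(\mathbb E|D|)^{2/3}(\mathbb E|D|^4)^{1/3}\le C\eta^{2/3}.\tag{5}$$

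*Step 1: most $e_t$ are small.* Applying (B) to each coordinate gives a constant $L$ with $P(\sum_t|e_t|^2>L^2\eta^2)\le1/8$. Outside this event, at most $n/8$ indices have $|e_t|>r$, where $r=L\eta\sqrt{8/n}$. Therefore
$$\frac1n\sum_tP(|e_t|>r)\le\frac14.\tag{6}$$

*Step 2: most $X_t$ are nearly Gaussian.* For $(t-1)/n<\tau\le t/n$, define the density
$$\tilde g_\tau(x)=\mathbb E\,g_{\tau-(t-1)/n}(x-s_{t-1}).$$
In particular, $\tilde g_{t/n}$ is the density of $X_t$. For $1\le u<t$ we have $\mathbb E\,g_{\tau-u/n}(x-X_u)=\mathbb E\,g_{\tau-(u-1)/n}(x-s_{u-1})$. The following sum therefore telescopes:
$$g_\tau(x)-\tilde g_\tau(x)=\sum_{u=1}^{t-1}\mathbb E\big[g_{\tau-u/n}(x-s_u-e_u)-g_{\tau-u/n}(x-s_u)\big].$$
Expand each term by Taylor's formula with integral remainder. The linear term has mean zero, because $\mathbb E[e_u\mid Q_u]=0$. We obtain
$$g_\tau(x)-\tilde g_\tau(x)=\sum_{i,j}\int_{\tau'<\tau}\partial_i\partial_jg_{\tau-\tau'}(x-x')\,\nu_{ij}(d\tau',dx'),\tag{7}$$
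where the signed measures $\nu_{ij}$ are defined by
$$\int F\,d\nu_{ij}=\sum_{u=1}^n\mathbb E\int_0^1(1-v)\,e_u^ie_u^j\,F(u/n,\,s_u+ve_u)\,dv.$$
By (5), each has total variation norm at most $C\eta^{2/3}$.

Inequality (H) extends to these measures. To see this, truncate and mollify $\nu_{ij}$, which does not increase its norm. If $n\tau$ is not an integer, the kernel in (7) is bounded and uniformly continuous near the support of $\nu_{ij}$. The mollified integrals thus converge at almost every $(\tau,x)$, and Fatou's lemma preserves the bound.

Apply this with $\alpha=\eta^{1/3}/\rho^2$. It follows that $|g_\tau(x)-\tilde g_\tau(x)|\le\eta^{1/3}$ on $(0,1)\times\mathbb R^\rho$, outside a set $\Omega$ of measure at most $C\eta^{1/3}$. The total variation distance between the two densities is $\mathrm{TV}(g_\tau,\tilde g_\tau)=\int(g_\tau-\tilde g_\tau)_+$, and this integrand is at most $g_\tau$. Hence
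$$\int_0^1\mathrm{TV}(g_\tau,\tilde g_\tau)\,d\tau\le\int_0^1\!\!\int\min(g_\tau,\eta^{1/3})\,dx\,d\tau+\iint_\Omega g_\tau\,dx\,d\tau.$$
The fixed function $g$ is integrable on $(0,1)\times\mathbb R^\rho$. So the right side tends to zero with $\eta$, uniformly in $n$ and the maps $u_t$. Choose $\eta_0$ to make it at most $1/8$.

Convolution with a Gaussian does not increase total variation distance. Thus $\Delta_t=\mathrm{TV}(g_{t/n},\tilde g_{t/n})$ is at most $\mathrm{TV}(g_\tau,\tilde g_\tau)$ for all $\tau\in((t-1)/n,t/n]$, and
$$\frac1n\sum_t\Delta_t\le\frac18.\tag{8}$$

*Step 3: counting.* At least half of the indices exceed $n/2$. By (6) and (8), one of them satisfies $P(|e_t|>r)+\Delta_t\le3/4$. Let $B$ be the union of the closed balls of radius $r$ around the at most $m$ values of $s_t$. Then
$$\int_Bg_{t/n}\ge P(X_t\in B)-\Delta_t\ge\frac14.$$
Since $g_{t/n}\le1$ for $t>n/2$, we get $m(2r)^\rho\ge1/4$. Substituting $r=L\eta\sqrt{8/n}$ proves the lemma. $\square$

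**Theorem 4** (the lower bound on memory).

*Proof:* We first build a model with continuous variables, and discretize it at the end. Choose $S_0,\dots,S_\rho\in\mathcal S$ so that the vectors $v_i=1_{S_i}-1_{S_0}$, for $i\in[\rho]$, form a basis of $\mathcal L$. Let $n=\lfloor k/2\rfloor-1$, so that $n\ge k/5$.

*The model.* A *blank* stage has a single state. The baseline is constant, and if $k$ is odd the first stage is blank. The remaining stages are as follows.

1. There are $n$ *signal* stages, each followed by a blank stage. The $t$th signal $\xi_t\in\mathbb R^d$ has independent $N(a/n,1/n)$ coordinates.
2. One stage draws a label $(i,\theta)$ uniformly from $[\rho]\times[0,1]$, independently of the past and of treatment.
3. The final stage has $\beta_{S_i}=1-\theta$, $\beta_{S_0}=-\theta$, and all other $\beta_S=0$.

Let $P_i$ be the law of the signals in world $S_i$ when all signal stages are treated. Then $T=\sum_t\xi_t$ has law $N(1_{S_i},I_d)$ under $P_i$, and
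$$\ell_i:=\log\frac{dP_i}{dP_0}=v_i\cdot T-\frac{|S_i|-|S_0|}2.$$
Let $\sigma(x)=1/(1+e^{-x})$ and $\pi_i=\sigma(\ell_i)=dP_i/d(P_i+P_0)$. By (3), a policy that treats at all signal stages has value
$$\frac12\sum_Sc_S+\frac\kappa\rho\sum_{i=1}^\rho\int_0^1\!\!\int(\pi_i-\theta)A_k\;d(P_i+P_0)\,d\theta.\tag{9}$$
Let $J^\circ$ be this value for the rule $A_k=\mathbb I(\pi_i>\theta)$.

*Reduction to a stream.* Suppose a policy with $m$ memory states has value at least $J^\circ-2\varepsilon$. Let $Q_t$ be its memory at the end of the blank stage that follows signal $t$, and $Q_0$ its memory before the first signal. Then $Q_t$ is a function of $(Q_{t-1},\xi_t)$. The treatment at signal $t$ is a function of $Q_{t-1}$, and $A_k$ is a function of $(Q_n,i,\theta)$.

We may assume that the policy treats at every signal stage. An untreated signal has law $N(0,I_d/n)$ in every world. So instead of withholding treatment, the policy can treat, discard the signal, and use a private draw from this law. Its value is unchanged. The private draws can then be fixed at values for which the value is at least its mean.

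*The memory must estimate $T$.* Let $\hat\pi_i$ be the conditional mean of $\pi_i$ given $Q_n$ under $(P_i+P_0)/2$. The best final rule based on $Q_n$ is $\mathbb I(\hat\pi_i>\theta)$. Since $\int_0^1(x-\theta)_+d\theta=x^2/2$ for $x\in[0,1]$, formula (9) gives
$$2\varepsilon\ge\frac\kappa{2\rho}\sum_i\int(\pi_i^2-\hat\pi_i^2)\,d(P_i+P_0)=\frac\kappa{2\rho}\sum_i\int(\pi_i-\hat\pi_i)^2\,d(P_i+P_0).$$
From here on, expectations are under $P_0$. We have shown that $\mathbb E(\pi_i-\hat\pi_i)^2\le C\varepsilon$.

Let $\ell_i'$ be a conditionally independent copy of $\ell_i$ given $Q_n$. Since $\hat\pi_i$ is a function of $Q_n$,
$$\mathbb E(\sigma(\ell_i)-\sigma(\ell_i'))^2=2\,\mathbb E\operatorname{Var}(\pi_i\mid Q_n)\le2C\varepsilon.$$
The bound $\sigma'(x)\ge e^{-|x|}/4$ implies
$$|\ell_i-\ell_i'|\le4\big(e^{|\ell_i|}+e^{|\ell_i'|}\big)\,|\sigma(\ell_i)-\sigma(\ell_i')|.$$
Both $\ell_i$ and $\ell_i'$ are Gaussian, with mean and variance depending only on $c$. The Jensen and Cauchy–Schwarz inequalities now give
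$$\mathbb E\big|\ell_i-\mathbb E[\ell_i\mid Q_n]\big|\le\mathbb E|\ell_i-\ell_i'|=O(\sqrt\varepsilon).$$

Because the $v_i$ form a basis of $\mathcal L$, some function of $Q_n$ estimates the projection of $T-1_{S_0}$ onto $\mathcal L$ with mean error $O(\sqrt\varepsilon)$. The components of the signals orthogonal to $\mathcal L$ are independent of those in $\mathcal L$. We can therefore fix them without increasing this error. After centering, the remaining components are independent $N(0,I_\rho/n)$ vectors. For $\varepsilon\le\varepsilon_0$, Lemma 3 gives $m\ge C'(k/\varepsilon)^{\rho/2}$.

*Discretization.* Fix $k$ and $\varepsilon$. Round each signal coordinate and $\theta$ to finite grids, and mix every kernel with a small multiple of the uniform law. This gives a finite, strictly positive model. Let the grids become fine and exhaust their ranges, and let the mixing weight tend to zero.

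Any $m$-state policy for the finite model can be run in the continuous model by rounding its inputs. Its value changes only through the rounding of $\theta$ in the $\beta_S$, and through the mixing. This change is $o(1)$, uniformly over policies.

The rule $\mathbb I(\pi_i>\theta)$ computed from rounded inputs converges almost surely to the exact rule, since $\pi_i=\theta$ has probability zero. So the optimum of the finite model is at least $J^\circ-o(1)$.

For a sufficiently fine discretization, an $\varepsilon$-optimal $m$-state policy in the finite model thus yields an $m$-state policy of value at least $J^\circ-2\varepsilon$ in the continuous model. The bound above applies to it. $\square$
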